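# Consensus Maximisation under Gaussian Noise: Near-Linear Search and Lattice Hardness of Certification in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A globally optimal method for maximum consensus finds the best estimate and also proves that no better one exists. We show that on noisy data, under a lattice assumption, these two tasks have very different costs.

First, we give a tree search that returns an exact maximum consensus set of $N$ measurements with probability $1-N^{-\omega(1)}$, in expected time $N(\log N)^{O(p)}$ for any fixed number $p$ of parameters. It applies to bounded, well-conditioned rational models, provided every observation, outliers included, carries independent Gaussian noise of a fixed scale. The noise-free observations are arbitrary bounded points, and no convexity, inlier rate or unique peak is assumed.

Second, we consider linear regression with a uniformly random design, in large fixed dimension. Assume that approximating the shortest vector length of a worst-case $n$-dimensional lattice within any constant factor needs quantum circuits of size $2^{\kappa n}$, for one $\kappa>0$. Then every always-correct algorithm takes time $N^{\Omega(p/\log p)}$ on almost all such noisy data sets. This includes A* search with any admissible heuristic. Both results are asymptotic in $N$.

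## 1. Introduction

Robust geometric fitting is commonly posed as consensus maximisation. Given $N$ measurements with residuals $r_i(\theta)$ and a threshold $\epsilon$, the task is to attain

$$\mathrm{OPT}=\max_{\theta}F(\theta),\qquad F(\theta)=\big|\{i: r_i(\theta)\le\epsilon\}\big|, \tag{1}$$

where $\theta$ has $p$ components. For a fixed inlier rate, RANSAC [17] takes time linear in $N$, but it does not solve (1) exactly. Exact enumeration [14] takes time $N^{O(p)}$.

Chin, Purkait, Eriksson and Suter [12] set out to close this gap with A* search. Their method is exact because its heuristic is *admissible*: on no input does it overestimate the number of outliers. They observed that its speed depends on the tightness of the heuristic, and proposed better heuristics as the way forward. Problem (1) was later shown to be hard in the worst case [11], but the hard instances are delicate constructions, whereas measurements are noisy. Can (1) be solved on noisy data at nearly the cost of RANSAC? Can a better admissible heuristic achieve this?

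For fixed dimension and noise level, and $N\to\infty$, we answer yes to the first question and, conditionally, no to the second.

- **Finding (Theorem 1).** For bounded, well-conditioned rational models with Gaussian noise on every observation, best-first search finds the exact optimum after expanding $(\log N)^{O(p)}$ nodes in expectation. Each node costs near-linear time. The heuristic, and hence the answer, is valid with probability $1-N^{-\omega(1)}$ over the noise.
- **Certifying (Theorem 2).** Assume exponential quantum hardness of a worst-case lattice problem. Consider noisy linear regression with a uniform design, and let $\alpha\le 1/2$ with $\alpha p/\log p$ large. An upper bound on OPT that is valid on every input, and typically within $N^{1-\alpha}$ of OPT, needs time $N^{\Omega(\alpha p/\log p)}$. This exponent is optimal up to a factor $O(\log p)$.

The two theorems hold for the same regression data. On those data, the growth of the exponent with $p$ is therefore due entirely to the demand for a certificate.

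### 1.1. Related work

The tree of bases used in [12] is due to Matoušek [22]. Chan [9] gave faster algorithms in two and three dimensions, and Cai et al. [8] accelerated the A* search. Chin et al. [11] proved W[1]-hardness in $p$. Conditional bounds of the form $N^{\Omega(p)}$ are known for least median of squares [15] and linear classification [24]. All of these lower bounds concern worst-case inputs.

Our noise model follows smoothed analysis [27], although we keep the noise level fixed. Lemma 3 is related in spirit to bounds on the winner gap [5]. Objectives such as $F$ look locally like Brownian motion [21], and a one-dimensional Brownian path can be optimised with polylogarithmically many evaluations [19]. Our setting has $p$ dimensions and an unknown, adversarial drift. Heuristics that are only likely to be admissible appear in [16].

Proving that certification is hard by planting a hidden solution is an established strategy [3]. The periodic perturbation that we plant comes from continuous learning with errors [7] and its use for agnostic learning of halfspaces [13, 28], where the dimension grows. To reach fixed dimension we combine known lattice tools: Regev's quantum reduction [26], random sublattices [20, 18] and Peikert's decoding test [25]. Exponential-time worst-case to average-case reductions were studied in [1, 6], and [6] has a similar logarithmic loss in the exponent.

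## 2. Background

### 2.1. Noisy problems

Fix integers $p,m,R\ge1$ and a rational $\epsilon\in[1/R,R]$. Implied multiplicative constants may depend on these, and $N$ is sufficiently large. Write $\ell=\lceil\log_2N\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

**Definition 1 (Noisy problem)** The domain is $\Theta=[-R,R]^p$ and the residuals are $r_i(\theta)=\|b_i-g_i(\theta)\|$, with $b_i\in\mathbb R^m$, subject to the following.

- (A1) Each coordinate of $g_i$ is a ratio of polynomials of degree at most $R$. The coefficients are $O(\ell)$-bit rationals of magnitude at most $R$, and the denominator is at least $1/R$ on $\Theta$.
- (A2) $\frac1N\sum_i\|g_i(\theta)-g_i(\theta')\|\ge\|\theta-\theta'\|/R$ for all $\theta,\theta'\in\Theta$.
- (A3) The $b_i$ are independent Gaussians. Their means have norm at most $R$, and their covariances have eigenvalues in $[R^{-2},R^2]$.

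The input consists of the $g_i$ and of the $b_i$ rounded to $B$ binary places, where $\ell\le B=O(\ell)$. The quantities $F$ and OPT always refer to this rounded input. The means and covariances are unknown to the search.

By (A1), the $g_i$ are bounded and $O(1)$-Lipschitz. Condition (A2) says that the predictions determine the parameters stably. It does not involve the observations. The following models fit the definition on any box where the stated bounds hold.

**Linear regression** Here $m=1$ and $g_i(\theta)=a_i^T\theta$.

**Triangulation and homography fitting** Here $m=2$, and $g_i(\theta)$ is the reprojected or transferred point. For homographies we fix one matrix entry. The denominator is the projective depth.

**Rotation and pose** In Cayley parameters these models are rational. Their residuals need not be pseudoconvex.

The lower bound uses the following family.

**Definition 2 (Regression benchmark)** The $a_i$ are uniform on $[-1,1]^p$, and

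$$b_i=a_i^T\bar\theta_i+o_i+\sigma_iz_i,\qquad z_i\sim\mathcal N(0,1),$$

with all $a_i,z_i$ independent. The parameters are arbitrary subject to $\|\bar\theta_i\|,|o_i|\le R$ and $\sigma_i\in[1/R,R]$. All coordinates are rounded to $B$ places, and $\theta$ ranges over $\mathbb R^p$.

A common $\bar\theta_i$, with $o_i=0$ and $\sigma_i\in\{0.1,1\}$, gives a $p$-dimensional analogue of the line fitting experiment in [12].

### 2.2. Standard tools

**Property 1 (Bernstein's inequality)** A sum of independent variables in $[-1,1]$ with total variance at most $V$ lies within $\ell\sqrt V+\ell^2$ of its mean w.o.p.

**Property 2 (Sign conditions [4])** Given $k$ polynomials of degree at most $D$ in $p$ variables with $L$-bit coefficients, one can list all their realisable sign patterns, with a point for each, in time $(kD)^{O(p)}L^{O(1)}$.

### 2.3. Lattice problems

For a full-rank lattice $\Lambda\subset\mathbb R^n$, let $\lambda_1(\Lambda)$ be its shortest nonzero length and $\Lambda^*$ its dual. For a discrete set $S$, the distribution $D_{S,r}$ gives $w\in S$ mass proportional to $e^{-\pi\|w\|^2/r^2}$. A *$d$-decoder* for $\Lambda$ maps $v+e$ to $v$ whenever $v\in\Lambda$ and $\|e\|\le d$. Distances between distributions are in total variation.

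**Definition 3 (Hardness)** $\mathrm{GapSVP}_\gamma$ is the problem of distinguishing $\lambda_1\le1/\gamma$ from $\lambda_1>1$, given a rational basis. It is *$\kappa$-hard* if, for some polynomial bound on the input length and all large $n$, every bounded-error quantum circuit solving it has size at least $2^{\kappa n}$.

**Hypothesis L** There is $\kappa>0$ such that $\mathrm{GapSVP}_\gamma$ is $\kappa$-hard for every constant $\gamma$.

This is an unproved worst-case assumption. It is a non-uniform quantum form of the exponential hardness considered in [1], restricted to constant factors.

**Property 3 (Babai [2])** A $2^{-n}\lambda_1(\Lambda)$-decoder can be implemented in polynomial time.

**Property 4 (Quantum sampling [26, Lemma 3.14])** Given a $d$-decoder for $\Lambda$ with $d<\lambda_1(\Lambda)/2$, a polynomial-time quantum algorithm samples $D_{\Lambda^*,\sqrt n/(\sqrt2d)}$ to within $2^{-\Omega(n)}$. The constant in the exponent is absolute.

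**Property 5 (Smoothing [23, Lemma 3.2], [26, Claim 3.8, Corollary 3.10])** Suppose

$$(r^{-2}+\|e\|^2/\beta_0^2)^{-1/2}\ge\sqrt n/\lambda_1(\Lambda).$$

Then all cosets of $\Lambda^*$ have the same total weight $\sum_we^{-\pi\|w\|^2/r^2}$, up to a factor $1\pm O(2^{-n})$. Moreover, for any coset $S$ and independent $w\sim D_{S,r}$ and $\xi_0\sim\mathcal N(0,\beta_0^2/2\pi)$, the variable $w^Te+\xi_0$ is within $O(2^{-n})$ of $\mathcal N(0,(\beta_0^2+r^2\|e\|^2)/2\pi)$.

## 3. Finding the optimum by tree search

Split $\Theta$ recursively into $2^p$ equal closed cubes, down to depth $\ell$. The leaves have side between $R/N$ and $2R/N$. Let $\Gamma$ be the set of leaf centres, so $|\Gamma|\le(2N)^p$. For a cube of side $\delta$, put

$$\Delta(\delta)=\big\lceil\ell^3\sqrt{N\delta}\,\big\rceil. \tag{2}$$

The usual branch-and-bound estimate concedes every measurement whose status changes within the cube, and so has slack of order $N\delta$. Our heuristic $H$ has slack $\Delta(\delta)$. Alg. 1 summarises the method.

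---
**Algorithm 1** Best-first search for noisy problems

1. Insert into a queue all cubes $C$ of the first depth with side at most $\ell^{-11}$, with priorities $H(C)$.
2. Remove the cube $C$ of highest priority.
3. If $C$ is a leaf, return the largest consensus set attained in $C$.
4. Otherwise insert the children of $C$ with their priorities, and go to Step 2.

---

### 3.1. Fluctuations of the consensus

Let $G(\theta)$ be the consensus of the unrounded observations. Put $M=\mathbb EG$ and $Z=G-M$.

**Lemma 1** W.o.p., both of the following hold.

(a) For each leaf, with centre $\hat\theta$, at most $2\ell^2$ unrounded residuals at $\hat\theta$ are within $\ell/N$ of $\epsilon$. Moreover $|F(\theta)-G(\hat\theta)|\le2\ell^2$ throughout the leaf.

(b) $|Z(\theta)-Z(\theta')|=O(\ell^2\sqrt{N\delta})$ for all $\theta,\theta'\in\Gamma$ in a common cube of side $\delta$.

**Proof** The density of $b_i$ is bounded, so a residual at a fixed $\theta$ is within $t$ of $\epsilon$ with probability $O(t)$. The count in (a) thus has mean $O(\ell)$, and Property 1 bounds it by $2\ell^2$. Rounding and moving within a leaf change a residual by $O(1/N)$, so the other measurements keep their status.

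In (b), a measurement has different statuses at $\theta$ and $\theta'$ with probability $O(\delta)$. Apply Property 1 with $V=O(N\delta)$, noting that $N\delta\ge1$. Both parts end with a union bound over polynomially many events. ■

### 3.2. Heuristic for noisy problems

**Lemma 2** For each cube $C$ of the tree with side $\delta\le\ell^{-11}$, an integer $H(C)$ can be computed in time $N\ell^{O(p)}$ such that, on the event of Lemma 1,

$$\max_CF\le H(C)\le\max_CF+\Delta(\delta). \tag{3}$$

On that event, $H(C)=\max_CF$ for every leaf, and a maximiser is also found.

**Proof** Let $C$ be a leaf. Only measurements whose rounded residual at the centre is within $\ell/(2N)$ of $\epsilon$ can change status in $C$. If there are more than $2\ell^2$ of them, the event has failed and we return anything. Otherwise we enumerate their statuses over $C$ by Property 2.

Now let $C$ be internal. If $f_i$ is the density of $b_i$, then

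$$M(\theta)=\sum_i\int_{\|x\|\le\epsilon}f_i(g_i(\theta)+x)\,dx.$$

By (A1), the $g_i$ extend to uniformly bounded holomorphic functions on a fixed complex neighbourhood of $\Theta$. The $f_i$ are entire and uniformly bounded on bounded sets. Hence $M$ is holomorphic and $O(N)$ on that neighbourhood. By Cauchy's estimates, $M$ is $O(N)$-Lipschitz on $\Theta$, and its Taylor polynomial of degree $\ell$ at the centre of $C$ has error at most $N\cdot O(\delta)^{\ell+1}\le1$ on $C$.

Add to this polynomial the value of $Z$ at one point of $\Gamma\cap C$. By Lemma 1, the resulting polynomial $T$ satisfies

$$\sup_C|F-T|\le E,\qquad E=O(\ell^2\sqrt{N\delta}).$$

We do not know $T$, so we fit a substitute. Evaluate $F$ on the regular grid in $C$ with $2p\ell^2$ intervals per axis. By linear programming, find the polynomial $P$ of degree at most $\ell$ with the smallest maximum deviation from $F$ on the grid. Then $|P-T|\le2E$ on the grid.

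By Markov's polynomial inequality, each partial derivative of $P-T$ is at most $(2\ell^2/\delta)\sup_C|P-T|$ in magnitude. Passing to the nearest grid point therefore changes $P-T$ by at most half its supremum. Hence $\sup_C|P-T|\le4E$ and $\sup_C|P-F|\le5E$.

Compute $\lceil\max_CP\rceil$ by bisection and Property 2, and set $H(C)=\lceil\max_CP\rceil+\lfloor\Delta(\delta)/2\rfloor$. Since $E=o(\Delta(\delta))$, (3) follows. ■

### 3.3. Counting near-optimal cubes

Call a cube $C$ of side $\delta$ *near-optimal* if $\max_CF\ge\mathrm{OPT}-\Delta(\delta)$. The mean $M$ may have many peaks, ridges or almost flat regions, so we do not use its shape. Instead we show that a small change to the noise moves the optimum close to any given near-optimal cube. The optimum can be close to only a few cubes at once.

**Lemma 3** At each depth with side $\delta\le\ell^{-11}$, the expected number of near-optimal cubes is $O(\ell^{10p})$.

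**Proof** Write $\Delta=\Delta(\delta)$ and set

$$\rho=\ell^{10}\delta\le1/\ell,\qquad\mu=\frac1{\ell\sqrt{N\rho}}\le\ell^{-6}.$$

Then $N\rho\mu^2=\ell^{-2}$ and $N\rho\mu=\ell^4\sqrt{N\delta}\ge\ell\Delta/2$.

Fix a cube $C$ with centre $\theta_C$. By Lemma 1(a), outside an event of probability $N^{-\omega(1)}$, near-optimality implies the event

$$\mathcal E_C:\quad\max_{\Gamma\cap C}G\ge\max_\Gamma G-2\Delta.$$

Let $\mathcal A_C$ be the event that every maximiser of $G$ on $\Gamma$ lies within $10R\rho$ of $\theta_C$.

*Moving observations.* Write $b_i=g_i(\theta_C)+t_i\nu_i$, with $t_i\ge0$ and $\|\nu_i\|=1$. If $t_i\in(\epsilon+\rho,\epsilon+2\rho]$, then independently with probability $\mu$ replace $t_i$ by $t_i-3\rho$. Let $J$ be the number of observations moved, $G'$ the new consensus, and $\Pr'$ the law of the new observations. Since $g_i$ varies by $O(\delta)<\rho$ on $C$, every moved observation turns from an outlier into an inlier throughout $C$. Thus

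$$G'=G+J\quad\text{on }C. \tag{4}$$

*Distant points gain less.* Let $\theta\in\Gamma$ with $\|\theta-\theta_C\|\ge10R\rho$, and put $v_i=g_i(\theta)-g_i(\theta_C)$. By (A2) and the Lipschitz bound, $\Omega(N)$ indices satisfy $\|v_i\|\ge\|\theta-\theta_C\|/(2R)\ge5\rho$.

The density of $b_i$ is bounded below on bounded sets. So for each such index, with probability $\Omega(\rho\mu)$, the observation is moved and $\nu_i^Tv_i\le-\|v_i\|/2$. Its new residual at $\theta$ is then at least

$$t_i-3\rho-\nu_i^Tv_i\ge\epsilon-2\rho+\tfrac52\rho>\epsilon.$$

By Property 1, w.o.p. this happens for $\Omega(N\rho\mu)>2\Delta$ indices. Hence w.o.p., for all such $\theta$,

$$G'(\theta)<G(\theta)+J-2\Delta. \tag{5}$$

On $\mathcal E_C$, (4) and (5) show that no such $\theta$ maximises $G'$ on $\Gamma$. Therefore

$$\Pr(\mathcal E_C)\le{\Pr}'(\mathcal A_C)+N^{-\omega(1)}. \tag{6}$$

*The law barely changes.* Let $L_i$ be the ratio of the new density of $b_i$ to the old. It equals $1-\mu$ on the shell that observations leave, and $1$ away from the two shells. It is $1+O(\mu)$ on the shell that they enter, because the density and the Jacobian of the move are bounded above and below there. Both shells have probability $O(\rho)$ under either law. Thus

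$$\mathbb E'\ln L_i\le\mathbb E'(L_i-1)=\mathbb E(L_i-1)^2=O(\rho\mu^2).$$

Apply Property 1 to the $\ln L_i$, scaled by a constant multiple of $1/\mu$. W.o.p. under $\Pr'$,

$$\sum_i\ln L_i\le O(N\rho\mu^2)+O\big(\mu(\ell\sqrt{N\rho}+\ell^2)\big)=O(1).$$

It follows that

$${\Pr}'(\mathcal A_C)\le O(1)\Pr(\mathcal A_C)+N^{-\omega(1)}. \tag{7}$$

For any one data set, $\mathcal A_C$ holds for only $O((\rho/\delta)^p)=O(\ell^{10p})$ cubes of this depth. Summing (6) and (7) over the at most $(2N)^p$ cubes proves the lemma. ■

**Theorem 1** For every noisy problem (Definition 1), Alg. 1 returns a maximum consensus set w.o.p., in expected time $N(\log N)^{O(p)}$.

**Proof** Assume the event of Lemma 1. The cubes in the queue always cover $\Theta$ at Step 2, so by (3) every cube removed has $H(C)\ge\mathrm{OPT}$. The leaf that ends the search is therefore optimal, and every cube expanded is near-optimal.

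By Lemma 3, the expected number of near-optimal cubes over all depths is $O(\ell^{10p+1})$. Step 1 creates $O(\ell^{11p})$ cubes, and each evaluation of $H$ costs $N\ell^{O(p)}$. If the event fails, at most $O(N^p)$ cubes are visited, which contributes $o(1)$ to the expected time. ■

## 4. The cost of admissibility

This section concerns linear regression over $\mathbb R^p$, on inputs of $N$ measurements with $O(\ell)$-bit coordinates.

**Definition 4 (Admissible bound)** A randomised Boolean circuit $U$ is an *admissible bound* if, on every input $\mathcal X$, it satisfies $U(\mathcal X)\ge\mathrm{OPT}(\mathcal X)$ with probability at least $1-N^{-2}$ over its own coins.

The circuit may depend on all parameters of the benchmark, including the true model.

**Theorem 2** There is an absolute constant $C_0$ with the following property. Fix $p\ge2$, $\kappa\in(0,1]$ and $\alpha\in(0,1/2]$ with $\kappa\alpha p\ge C_0\log_2p$, and suppose that $\mathrm{GapSVP}_{5p}$ is $\kappa$-hard. For all large $N$ and every regression benchmark, an admissible bound satisfying

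$$\Pr\big(U\le\mathrm{OPT}+N^{1-\alpha}\big)\ge1/N \tag{8}$$

has size at least $N^{\kappa\alpha p/(10\log_2p)}$.

The proof occupies the rest of this section. Fix a benchmark and an admissible bound $U$ of size $S$ satisfying (8). Fix also a prime $Q\in[N^{\alpha/8}/2,N^{\alpha/8}]$.

### 4.1. The typical optimum

Let $W(\theta)=\sum_i\Pr(|b_i-a_i^T\theta|\le\epsilon)$, computed before rounding.

**Lemma 4** There is a constant $A$ such that $W$ attains its maximum $W^*$ at some $\theta_0\in[-A,A]^p$. W.o.p., all maximisers of $F$ lie in this cube and $\mathrm{OPT}\le W^*+O(\ell\sqrt N)$.

**Proof** We have $W(0)\ge c_0N$ for a constant $c_0>0$. Given $\|\theta\|_\infty\ge A$, let $\nu$ be the point nearest to $\theta/\|\theta\|_\infty$ in a grid of spacing $1/N$ on the boundary of $[-1,1]^p$. An inlier of $\theta$, before or after rounding, satisfies

$$|a_i^T\nu|\le c_1(1+|z_i|)/A,$$

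where $c_1$ does not depend on $A$ once $N\ge A$. The variable $a_i^T\nu$ has density at most $1/2$ and is independent of $z_i$. So this event has probability at most $c_0/2$ when $A$ is large.

Outside the cube we therefore have $W\le c_0N/2$. By Property 1 and a union bound over $\nu$, w.o.p. also $F<F(0)$ there.

Inside the cube, let $\hat\theta$ be the point nearest to $\theta$ in a grid of spacing $1/N$. Then $F(\theta)$ is at most the number of unrounded residuals at $\hat\theta$ below $\epsilon+O(1/N)$. This count has mean at most $W^*+O(1)$, and Property 1 applies again. ■

### 4.2. Planting a hidden consensus

Write $\lfloor x\rceil=\lfloor x+1/2\rfloor$, applied coordinatewise to vectors.

**Definition 5 (Weak sample)** A *weak sample* with secret $s\in\mathbb Z_Q^p$ is a pair

$$(u,y)=\big(u,\ u^Ts+\lfloor Q\xi\rceil\bmod Q\big),$$

where $u\in\mathbb Z_Q^p$ is uniform, $\xi\sim\mathcal N(0,\beta^2/2\pi)$ is independent of $u$, and $\eta=e^{-\pi\beta^2}$ lies in $[1/Q,1/\ln Q]$.

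This is a learning-with-errors sample in constant dimension, with noise wider than the modulus. Several weak samples are always independent, with common $s$ and $\beta$.

**Lemma 5** A randomised circuit of size $O(N^2)$ maps $N$ elements of $\mathbb Z_Q^{p+1}$ to a regression input, with the following properties.

(a) On independent uniform elements, the output is within $N^{-\omega(1)}$ of the benchmark.

(b) On weak samples with any secret, the output has $\mathrm{OPT}\ge W^*+\Omega(NQ^{-7})$ w.o.p.

**Proof** Put $\tau=\epsilon/(Q^6+1/4)$, and define

$$u(a)=\lfloor Q^2a\rceil\bmod Q,\qquad y(a,b)=\lfloor Q(b-a^T\theta_0)/\tau\rceil\bmod Q.$$

Under the benchmark, $u(a_i)$ is exactly uniform. Given $a_i$, the Gaussian $(b_i-a_i^T\theta_0)/\tau$ has standard deviation $\Omega(Q^6)$, so its density modulo 1 is $1\pm N^{-\omega(1)}$.

On input $(u_i,y_i)$, draw $a_i$ conditioned on $u(a_i)=u_i$. Then draw $b_i$, given $a_i$, conditioned on $y(a_i,b_i)=y_i$, and round both. Rejection sampling needs at most $Q\ell^2$ trials per coordinate w.o.p. Working with $O(\ell^2)$ bits changes the output law by $N^{-\omega(1)}$. The circuit has size $NQ\ell^{O(1)}=O(N^2)$.

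If an input element has mass function $\Pi$, this procedure multiplies the benchmark density of $(a_i,b_i)$ by

$$Q^{p+1}\,\Pi\big(u(a),y(a,b)\big)\,(1\pm N^{-\omega(1)}). \tag{9}$$

Part (a) follows.

*The planted ripple.* For (b), represent $s$ with $|s_j|\le Q/2$, and put

$$\theta_1=\theta_0+\tau Qs,\qquad\chi(a)=(Q^2a-\lfloor Q^2a\rceil)^Ts/Q,\qquad t=b-a^T\theta_1.$$

Substitution gives $y(a,b)-u(a)^Ts\equiv\lfloor Q(t/\tau+\chi(a))\rceil\pmod Q$. Up to its negligible error, (9) therefore equals $\psi(t/\tau+\chi(a))$, where

$$\psi(x)=Q\Pr\big(\lfloor Q\xi\rceil\equiv\lfloor Qx\rceil\!\!\pmod Q\big).$$

The function $\psi$ has period 1 and mean 1. The density of $\xi$ modulo 1 is $1+2\sum_{k\ge1}\eta^{k^2}\cos2\pi kx$, and $\psi(x)$ averages this density over an interval of length $1/Q$ containing $x$. Hence, uniformly in $x$,

$$\psi(x)=1+2\eta\cos2\pi x+o(\eta),\qquad\int_0^x(\psi-1)=\frac\eta\pi\sin2\pi x+o(\eta). \tag{10}$$

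*The gain at $\theta_1$.* Note that $\|\theta_1-\theta_0\|=O(Q^{-4})$. Let $f_a$ be the benchmark density of $t$ given $a_i=a$. It is Gaussian with bounded derivatives, and $f_a(\pm\epsilon)$ is bounded below and $O(1)$-Lipschitz in $a$. Integrating by parts, and using (10) and $\epsilon/\tau\equiv1/4\pmod1$, we obtain

$$\int_{-\epsilon}^{\epsilon}f_a(t)\big[\psi(t/\tau+\chi(a))-1\big]dt=\frac{\eta\tau}\pi\big(f_a(\epsilon)+f_a(-\epsilon)\big)\cos2\pi\chi(a)+o(\eta\tau). \tag{11}$$

The main term is the boundary term. The remaining integral of $f_a'$ against the sine contributes $O(\eta\tau^2)$, by a second integration by parts.

Tile $[-1,1]^p$ by cubes of side $Q^{-2}$. On each tile, $f_a(\pm\epsilon)$ varies by $O(Q^{-2})$, while $\cos2\pi\chi(a)$ has average

$$\prod_j\frac{\sin(\pi s_j/Q)}{\pi s_j/Q}\ge(2/\pi)^p,$$

where a factor with $s_j=0$ equals 1. Averaging (11) over $a$ shows that each measurement's probability of being an inlier of $\theta_1$ rises by $\Omega(\eta\tau)=\Omega(Q^{-7})$.

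The function $W$ has second derivatives $O(N)$ and a maximum at $\theta_0$. Thus $W(\theta_1)\ge W^*-O(NQ^{-8})$. Rounding changes the expected consensus by $O(1)$, so $\mathbb EF(\theta_1)\ge W^*+\Omega(NQ^{-7})$. Since $NQ^{-7}\ge N^{9/16}$, Property 1 gives (b). ■

### 4.3. Recovering the secret

**Lemma 6** A randomised circuit of size $O(QN^2(S+N^2))$ recovers any secret from $N^3$ weak samples, with failure probability $e^{-\Omega(N)}$. The same holds for independent samples that are each within $N^{-3}$ of the weak sample distribution.

**Proof** Define a test on $N$ samples: apply Lemma 5, and accept if

$$U\le W^*+N^{1-\alpha}+\ell^2\sqrt N.$$

By (8) and Lemma 4, uniform samples are accepted with probability at least $1/N-N^{-\omega(1)}$. On weak samples, OPT exceeds the threshold w.o.p., because $NQ^{-7}\ge N^{1-7\alpha/8}$. Admissibility then limits the acceptance probability to $2N^{-2}$.

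We now use the search-to-decision argument of [26]. To check a guess $k$ for $s_j$, draw a fresh uniform $x\in\mathbb Z_Q$ for each sample, add $x$ to $u_j$, and add $kx$ to $y$. A right guess preserves the distribution. A wrong guess makes it uniform, since $Q$ is prime.

Run the test on $N^2$ disjoint batches, and keep the guess if fewer than $N/2$ batches are accepted. The permitted error in the samples changes each acceptance probability by at most $N^{-2}$. Chernoff's bound and a union bound over the $pQ$ guesses complete the proof. ■

### 4.4. Decoding a worst-case lattice

Let $K=\lceil4\sqrt p\rceil\le5\sqrt p$, and let $n$ be the largest integer with $(6K)^n\le Q^p$. For large $C_0$ we have $6K\le p$, and so

$$n=\Theta(\ell),\qquad Q\ge e^{n/p},\qquad2^n\ge N^{\alpha p/(9\log_2p)}\ge N^{C_0/9}. \tag{12}$$

We take $C_0$ large enough that the errors in Properties 4 and 5 are $o(N^{-4})$.

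**Lemma 7** On $n$-dimensional inputs of polynomial length, $\mathrm{GapSVP}_{5p}$ has a bounded-error quantum circuit of size at most $N^6(S+N^2)$.

**Proof** Let $\Lambda_0$ be the input lattice. We first assume $\lambda_1(\Lambda_0)>1$ and construct a decoder for it.

*A chain of sublattices.* For $0\le j<n$, choose a uniformly random homomorphism $\varphi_j:\Lambda_j\to\mathbb Z_Q^p$, and let $\Lambda_{j+1}$ be its kernel. Each $\Lambda_j$ contains $Q^n\Lambda_0$, so bases of polynomial length can be computed.

Suppose $\lambda_1(\Lambda_j)\ge K^j$. By packing, $\Lambda_j$ has at most $(3K)^n$ nonzero vectors shorter than $K^{j+1}$. None lies in $Q\Lambda_j$, since $Q\ge K$. Each therefore belongs to the kernel with probability $Q^{-p}\le(6K)^{-n}$. Also, $\varphi_j$ fails to be onto with probability at most $Q^{p-n}$. So with probability $1-o(1)$, all the $\varphi_j$ are onto and $\lambda_1(\Lambda_j)\ge K^j$ for all $j\le n$.

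*Decoders.* Put $d_j=K^{j-1}2^{-j}$. Property 3 gives a $d_n$-decoder for $\Lambda_n$. Suppose that we have a $d_{j+1}$-decoder for $\Lambda_{j+1}$. Use Property 4 to draw and store $N^3$ vectors

$$w\sim D_{\Lambda_{j+1}^*,r},\qquad r=\frac{\sqrt n}{\sqrt2\,d_{j+1}}.$$

With each vector, store an independent $\xi_0\sim\mathcal N(0,\beta_0^2/2\pi)$ to $n^2$ binary places, where $\beta_0=rd_j=\sqrt{2n}/K$. Store also the coins for Lemma 6. Treating all the vectors $w$ as exact samples costs $o(1)$ in probability over the whole construction.

The map $v\mapsto w^Tv\bmod1$ is a character of $\Lambda_j$ that is trivial on $\Lambda_{j+1}$. Hence there is a unique, efficiently computable $u_w\in\mathbb Z_Q^p$ with

$$Qw^Tv\equiv u_w^T\varphi_j(v)\pmod Q\qquad\text{for all }v\in\Lambda_j.$$

The fibres of $w\mapsto u_w$ are the $Q^p$ cosets of $\Lambda_j^*$ in $\Lambda_{j+1}^*$.

Given a target $x=v+e$ with $v\in\Lambda_j$ and $\|e\|\le d_j$, form the pairs

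$$\big(u_w,\ \lfloor Q(w^Tx+\xi_0)\rceil\big)\equiv\big(u_w,\ u_w^T\varphi_j(v)+\lfloor Q(w^Te+\xi_0)\rceil\big)\pmod Q. \tag{13}$$

Property 5 applies to $\Lambda_j$, because

$$(r^{-2}+\|e\|^2/\beta_0^2)^{-1/2}\ge\frac r{\sqrt2}=\frac{2^j\sqrt n}{K^j}\ge\frac{\sqrt n}{\lambda_1(\Lambda_j)}.$$

So $u_w$ is almost uniform. Given $u_w$, the noise $w^Te+\xi_0$ is almost $\mathcal N(0,\beta^2/2\pi)$, where $\beta^2=\beta_0^2+r^2\|e\|^2\in[2n/K^2,4n/K^2]$. By (12),

$$1/Q\le e^{-\pi n/(4p)}\le e^{-\pi\beta^2}\le e^{-2\pi n/K^2}\le1/\ln Q.$$

Each pair (13) is thus within $N^{-3}$ of a weak sample with secret $\varphi_j(v)$, and Lemma 6 recovers this secret. Compute $v'\in\Lambda_j$ with $\varphi_j(v')=\varphi_j(v)$. Then $x-v'$ is within $d_j\le d_{j+1}$ of $v-v'\in\Lambda_{j+1}$, and one call to the previous decoder yields $v$.

For each fixed target, secret recovery fails with probability $e^{-\Omega(N)}$. By a union bound, the stored data serve all valid targets of at most $\sqrt N$ bits simultaneously. Every target that arises has $n^{O(1)}$ bits. Once the data are stored, the decoder is therefore a correct deterministic circuit on all relevant targets, and Property 4 may call it in superposition. Descending to $j=0$, we obtain a $(1/K)$-decoder for $\Lambda_0$ with probability $1-o(1)$.

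*Deciding the instance.* On an arbitrary input, run this construction within its fixed size bound. Following [25], repeat the following trial $nQ$ times. Draw $e\sim\mathcal N(0,I/(4K^2n))$, reduce it modulo the basis of $\Lambda_0$, and use the decoder to try to recover $e$. Answer "$\lambda_1>1$" if every trial succeeds.

If $\lambda_1>1$, this answer is given with probability $1-o(1)$, since $\|e\|\le0.99/K$ except with probability $2^{-n}$.

Suppose instead that $\Lambda_0$ has a nonzero vector $v$ with $\|v\|\le1/(5p)$. The best possible guess for $e$ from its coset is the shortest member of the coset. That guess is wrong whenever $e^Tv>\|v\|^2/2$. Whatever decoder was built, each trial therefore fails with probability at least

$$\Pr\big(\mathcal N(0,1)>K\sqrt n\,\|v\|\big)\ge\Pr\big(\mathcal N(0,1)>\sqrt{n/p}\big)\ge e^{-n/p}\ge1/Q.$$

Some trial fails with probability at least $1-e^{-n}$.

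In the circuit, $e$ is rounded to a fine grid containing $\Lambda_0$. This rounding commutes with lattice translations. A rule that recovers the rounded vector would thus recover $e$ from its coset, and the same bound holds.

*Size.* There are $nN^3$ quantum samples and $nQ$ trials. Each makes $n^{O(1)}$ decoder calls, and a call uses Lemma 6 at most $n$ times. The total is $n^{O(1)}QN^5(S+N^2)\le N^6(S+N^2)$. ■

**Proof of Theorem 2** By $\kappa$-hardness, Lemma 7 and (12),

$$N^6(S+N^2)\ge2^{\kappa n}\ge N^{\kappa\alpha p/(9\log_2p)}.$$

For large $C_0$, this gives $S\ge N^{\kappa\alpha p/(10\log_2p)}$. ■

## 5. Results for tree search

We now apply both theorems to the same data. At the root of the tree in [12], an admissible heuristic $h$ is a lower bound on the outlier count $h^*=N-\mathrm{OPT}$.

**Theorem 3** Assume Hypothesis L. There is $c>0$ such that the following hold for every sufficiently large fixed $p$, all large $N$ and every regression benchmark.

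(a) Alg. 1, run on a large enough fixed cube, solves (1) w.o.p. in expected time $N(\log N)^{O(p)}$. This part needs neither the hypothesis nor large $p$.

(b) Any algorithm that solves (1) on all regression inputs takes more than $N^{cp/\log p}$ steps, with probability at least $1-1/N$.

(c) Let $1\le k\le cp/\log p$. Any admissible heuristic computable in time $N^k$ has $h^*-h\ge N^{1-O(k\log p/p)}$ at the root, with probability at least $1-1/N$. The implied constant depends only on $\kappa$.

(d) Suppose a verifier runs in time $N^{cp/\log p}$ and, on all inputs, accepts only maximum consensus sets. Then it accepts the output of Alg. 1 with probability at most $2/N$.

**Proof** For (a), Lemma 4 confines the optimum to a fixed cube w.o.p. By Property 1, w.o.p. the rounded design satisfies $\frac1N\sum_ia_ia_i^T\succeq I/4$. Since $|a_i^Tv|\ge(a_i^Tv)^2/(\sqrt p\,\|v\|)$, this gives (A2) after enlarging $R$. Conditioning on the design yields a noisy problem, so Theorem 1 applies. The exceptional designs contribute $o(1)$ to the expected time.

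For the other parts, recall that $T\ge N$ steps of a random access machine with logarithmic word size can be simulated by a circuit of size $T^{O(1)}$.

For (b), stop the algorithm at the time limit. Let $U$ be its answer if it has finished, and $N$ otherwise. Apply Theorem 2 with $\alpha=1/2$.

For (c), take $U=N-h$, and let $\alpha$ be a large constant times $k\log p/(\kappa p)$. This is at most $1/2$ when $c$ is small.

For (d), run Alg. 1 for $N^3$ steps. By (a) and Markov's inequality, it finishes with probability $1-o(1/N)$. Let $U$ be the size of its output if the verifier accepts that output, and $N$ otherwise. Apply Theorem 2 with $\alpha=1/2$. ■

The trade-off in Theorem 2 is nearly optimal. A cutting [10] of the $2N$ hyperplanes $b_i-a_i^T\theta=\pm\epsilon$ divides $\mathbb R^p$ into $O(N^{\alpha p})$ cells, each crossed by at most $N^{1-\alpha}$ hyperplanes. For each cell, count the measurements that are inliers somewhere in it, and take the largest count. This is an admissible bound with error at most $N^{1-\alpha}$, computed in $O(N^{1+\alpha p})$ arithmetic operations.

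## 6. Conclusions

For bounded, well-conditioned rational models in fixed dimension, Gaussian noise on every observation lets tree search find the exact maximum consensus in near-linear time, with overwhelming probability. Under Hypothesis L, and in large fixed dimension, no always-correct method can match this even on simple synthetic regression data. Better admissible heuristics cannot close the gap, but a heuristic that relies on the noise model can.

These statements are asymptotic. The constants in Theorem 1 grow rapidly with $p$ and $R$, and we do not claim that Alg. 1 is fast at practical sizes. Theorem 2 is conditional, and says nothing about a particular small dimension such as $p=8$. It remains open whether its factor $\log p$ can be removed, and whether a classical lattice assumption suffices.
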